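\documentclass[a4paper, 11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{Diagonal Riccati Stability and Order-Preserving Delays:\\ Logarithmic Margins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For the system $\dot x(t)=Ax(t)+Bx(t-\tau(t))$ with a bounded delay satisfying $\dot\tau\le\nu<1$, the classical stability test requires $(A,\gamma B)$ to be Riccati stable with $\gamma=(1-\nu)^{-1/2}$. We prove that $\gamma=\pi\ln\frac{1}{1-\nu}$ suffices when $\nu\ge 1/2$, and that this order is best possible for a margin independent of the dimension $n$. Under diagonal Riccati stability, the same margin allows one delay for each state variable and componentwise $1$-Lipschitz nonlinearities in the delayed term. For diagonal $A$ we determine the worst-case margin up to absolute constants. It has order $1+\ln\min\{n,\frac1{1-\nu}\}$ for $0<\nu\le1$, a range that includes asynchronous sampling, and order $\sqrt n$ for every $\nu>1$.
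\end{abstract}

\section{Background and Introduction}

Following Verriest \cite{Ver}, a pair $(A,B)$ of matrices in $\R^{n\times n}$ is called Riccati stable if the inequality
\begin{equation}\label{eq:Ricc}
A^TP+PA+Q+\gamma^2PBQ^{-1}B^TP\prec0
\end{equation}
with $\gamma=1$ has solutions $P\succ0$, $Q\succ0$. It is \emph{diagonally Riccati stable} if $P$ and $Q$ can be chosen diagonal. Either property makes $\dot x(t)=Ax(t)+Bx(t-\tau)$ stable for all constant delays. Aleksandrov and Mason characterised diagonal Riccati stability by duality in \cite{AM}. Aleksandrov, Mason and Vorob'eva \cite{AMV} then characterised it through Hadamard products, and compared it with the stability of a matrix formed from the absolute values of the entries. For recent work on the non-diagonal problem, see \cite{Hum}.

This paper asks what Riccati stability guarantees when the delays vary in time. Such variation can destabilise a system all of whose frozen versions are stable \cite{Lou}. The usual remedy is to impose \eqref{eq:Ricc} with a \emph{margin} $\gamma>1$, which amounts to Riccati stability of $(A,\gamma B)$. We determine how large the margin has to be.

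We consider the system
\begin{equation}\label{eq:sys}
\dot x_i(t)=\sum_{j=1}^n a_{ij}x_j(t)+\sum_{j=1}^n b_{ij}f_j\bigl(x_j(t-\tau_j(t))\bigr),\qquad 1\le i\le n,\quad t\ge0.
\end{equation}
Throughout, $f_j(0)=0$ and $|f_j(u)-f_j(v)|\le|u-v|$. The \emph{linear system} is the case $f_j(u)=u$. The delay depends only on the variable being transmitted. This restriction matters: with a separate delay on every link, constant delays already force a form of diagonal dominance \cite{HS}.

For $0<\mu\le\infty$ and $0<\nu<\infty$, let $\D(\mu,\nu)$ be the set of bounded functions $\tau:\R\to[0,\infty)^n$ with
$$-\mu(t'-t)\le\tau_j(t')-\tau_j(t)\le\nu(t'-t)\qquad(t<t').$$
For smooth delays this says that $-\mu\le\dot\tau_j\le\nu$. Downward jumps are allowed when $\mu=\infty$. We write $h_j(t)=t-\tau_j(t)$, and $x\circ h$ for the vector with entries $x_j\circ h_j$. If $\nu\le1$, each $h_j$ is nondecreasing, so data are used in the order in which they were produced. We call such delays \emph{order-preserving}.

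We say that \eqref{eq:sys} is \emph{stable on} a class of delays if, for every $\bar\tau>0$, there are $C,\alpha>0$ such that
$$|x(t)|\le Ce^{-\alpha t}\|\phi\|\qquad(t\ge0)$$
for all $f$, all delays in the class bounded by $\bar\tau$, and all continuous initial functions $\phi$ on $[-\bar\tau,0]$. Here $|\cdot|$ is the Euclidean norm and $\|\phi\|=\max|\phi|$. We use $|\cdot|_\infty$ for the maximum norm of a vector, $\|M\|$ for the spectral norm of a matrix, and $\|\cdot\|_2$ for the norm of $L^2(\R)$. As in \cite{AMV}, $\bar B$ has entries $|b_{ij}|$.

The two standard tests that do not involve the size of the delays are as follows; see \cite{Fri,GKC}.

\begin{theorem}\label{thm:old}
\begin{itemize}
\item[(i)] If $\nu<1$ and $(A,(1-\nu)^{-1/2}B)$ is diagonally Riccati stable, then \eqref{eq:sys} is stable on $\D(\infty,\nu)$.
\item[(ii)] If $A$ is diagonal and $A+\bar B$ is Hurwitz, then \eqref{eq:sys} is stable on the class of all bounded measurable delays.
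\end{itemize}
\end{theorem}

Part (i) comes from Krasovskii's functional, and is contained in Theorem \ref{thm:rate} below. Part (ii) follows by comparing $|x_j(t)|$ with a multiple of $p_je^{-\alpha t}$, where $\alpha>0$ and the positive vector $p$ make $(A+\alpha I+e^{\alpha\bar\tau}\bar B)p$ negative. The first test degenerates as $\nu\to1$. The second ignores the signs in $B$, and a margin of order $\sqrt n$ is needed to deduce it from \eqref{eq:Ricc}. Many refinements use a bound on the size of the delay; see for instance \cite{Fri,KR,TTSP}. The conditions in this paper use no such bound.

We show that for order-preserving delays both square roots can be replaced by logarithms. For $\nu\le1$, put
\begin{equation}\label{eq:K}
K=\min\Bigl\{1+\mu,\ \frac1{1-\nu}\Bigr\}\in(1,\infty].
\end{equation}
\begin{itemize}
\item For arbitrary $A$ and $2\le K<\infty$, the margin $\pi\ln K$ is sufficient (Theorem \ref{thm:rate}).
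\item For diagonal $A$, the margin $\pi(9+\ln n)$ is sufficient for all bounded order-preserving delays (Theorem \ref{thm:dim}).
\item Both bounds have the right order in the worst case. The first has the right order among margins independent of $n$ even for a single smooth delay (Propositions \ref{prop:Hilbert} and \ref{prop:single}).
\item For diagonal $A$ and $\mu=\infty$, the worst-case margin jumps from order $1+\ln n$ at $\nu=1$ to order $\sqrt n$ at every $\nu>1$ (Theorem \ref{thm:main}).
\end{itemize}
We are not aware of earlier logarithmic bounds of either kind. The constants are not optimised: $\pi\ln K$ is smaller than $\sqrt K$ for $K\ge340$, and $\pi(9+\ln n)$ is smaller than $\sqrt n$ for $n\ge3000$.

Krasovskii's functional measures signals in $L^2$, where stretching time by $K$ costs $\sqrt K$. We use instead a Sobolev norm of order close to $1/2$, which is almost invariant under dilations. Several ideas from analysis lie behind the argument. Changes of variable in such spaces are studied in \cite{BS}, and the relation between smoothness $1/2$ and quadratic variation goes back to \cite{BP}. Pisier and Xu \cite{PX} studied spaces of variation type that are close to Hilbert space. The change of clock in Theorem \ref{thm:dim} adapts the device used in \cite{DKN} to conjugate groups of homeomorphisms to groups of Lipschitz maps. The Hilbert matrix plays the same role in our lower bound as it does for the Rademacher--Menshov theorem \cite{KS}.

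\section{Monotone Changes of Time and Fractional Norms}

For $u:\R\to\R$, write $\Delta_ru(t)=u(t+r)-u(t)$ and
$$[u]_\sigma^2=\int_0^\infty\|\Delta_ru\|_2^2\,\frac{dr}{r^{1+2\sigma}}\quad(0<\sigma<1),\qquad [u]_0=\|u\|_2,\qquad[u]_1=\|\dot u\|_2.$$
For vector functions we add the squares of these quantities over the components. Each of them is bounded by a multiple of the $H^1(\R)$ norm, and $[f_j\circ u]_\sigma\le[u]_\sigma$ for $0\le\sigma\le1$. Functions in $H^1(\R)$ are taken to be continuous.

We begin with an inequality of the type introduced by Garsia, Rodemich and Rumsey \cite{GRR}.

\begin{lemma}\label{lem:point}
Let $u\in H^1(\R)$. For $a<b$,
\begin{equation}\label{eq:point}
|u(b)-u(a)|\le\frac2{\sqrt3}\int_0^{b-a}\rho^{-3/2}\|\Delta_\rho u\|_{L^2(a,b)}\,d\rho.
\end{equation}
Consequently, for $1/2<\sigma<1$ there is a constant $C_\sigma$ such that, for all $\ell>0$,
\begin{equation}\label{eq:osc}
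\Bigl\|\sup_{0\le r\le\ell}|u(\cdot)-u(\cdot-r)|\Bigr\|_2\le C_\sigma\ell^\sigma[u]_\sigma.
\end{equation}
\end{lemma}
\textbf{Proof:} The mean of $u$ over $[a,t]$ has derivative $(t-a)^{-2}\int_a^t(u(t)-u(s))\,ds$ with respect to $t$. The mean over $[s,b]$ has derivative $(b-s)^{-2}\int_s^b(u(t)-u(s))\,dt$ with respect to $s$. Integrating both over $(a,b)$ and adding gives
$$u(b)-u(a)=\iint_{a<s<t<b}(u(t)-u(s))\Bigl(\frac1{(t-a)^2}+\frac1{(b-s)^2}\Bigr)ds\,dt.$$
Put $t=s+\rho$. As a function of $s\in(a,b-\rho)$, each of the two weights has $L^2$ norm at most $(3\rho^3)^{-1/2}$. The Cauchy--Schwarz inequality gives \eqref{eq:point}.

By \eqref{eq:point} and Minkowski's inequality, the left side of \eqref{eq:osc} is at most
$$\frac2{\sqrt3}\,\ell^{1/2}\int_0^\ell\rho^{-3/2}\|\Delta_\rho u\|_2\,d\rho\le\frac2{\sqrt3}\,\ell^{1/2}\Bigl(\int_0^\ell\rho^{2\sigma-2}d\rho\Bigr)^{1/2}[u]_\sigma,$$
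which has the required form. \eop

The next lemma is the source of both logarithms. In its second part, only the average of the maps needs to be Lipschitz.

\begin{lemma}\label{lem:key}
Let $0<\beta<1/2$, $\sigma=1/2+\beta$, $L>0$ and $u\in H^1(\R)$.
\begin{itemize}
\item[(i)] If $\varphi:\R\to\R$ is nondecreasing and $L$-Lipschitz, then
$$[u\circ\varphi]_\sigma\le\frac2{\sqrt3}\,\frac{L^\beta}{\beta}\,[u]_\sigma.$$
\item[(ii)] If $\varphi:\R\to\R$ is a random continuous nondecreasing map with $\mathbb E(\varphi(t+r)-\varphi(t))\le Lr$ for all $t$ and all $r>0$, then
$$[\mathbb E(u\circ\varphi)]_\sigma\le\frac2{\sqrt3}\,L^\beta\Bigl(\frac1\beta+\frac1{1/2-\beta}\Bigr)[u]_\sigma.$$
\end{itemize}
\end{lemma}
\textbf{Proof:} We treat the two cases together and put $v=\mathbb E(u\circ\varphi)$. Fix $r>0$, and let $I_t$ be the interval $(\varphi(t),\varphi(t+r))$. Then
$$\mathbb P(|I_t|>\rho)^{1/2}\le k\Bigl(\frac{\rho}{Lr}\Bigr).$$
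In case (i), $k$ is the indicator function of $(0,1]$. In case (ii), Markov's inequality allows $k(\lambda)=\min\{1,\lambda^{-1/2}\}$. Apply \eqref{eq:point} on $I_t$, take expectations and use the Cauchy--Schwarz inequality to obtain
\begin{equation}\label{eq:inc}
|\Delta_rv(t)|\le\frac2{\sqrt3}\int_0^\infty\rho^{-3/2}\,k\Bigl(\frac\rho{Lr}\Bigr)\Bigl(\mathbb E\|\Delta_\rho u\|^2_{L^2(I_t)}\Bigr)^{1/2}d\rho.
\end{equation}

Since $\varphi$ is nondecreasing, $I_t$ and $I_{t'}$ are disjoint when $|t-t'|\ge r$. A given point therefore belongs to $I_t$ only for a set of $t$ of measure at most $r$. Hence
$$\int_\R\|\Delta_\rho u\|^2_{L^2(I_t)}\,dt\le r\|\Delta_\rho u\|_2^2.$$
Write $\omega_u(r)=r^{-\sigma}\|\Delta_ru\|_2$, so that $[u]_\sigma$ is the norm of $\omega_u$ in $L^2(dr/r)$. Take the $L^2$ norm in $t$ in \eqref{eq:inc} and substitute $\rho=Lr\lambda$. This gives
$$\omega_v(r)\le\frac2{\sqrt3}\,L^\beta\int_0^\infty k(\lambda)\lambda^\beta\,\omega_u(Lr\lambda)\,\frac{d\lambda}\lambda.$$
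The measure $dr/r$ is invariant under dilations, so Minkowski's inequality yields
$$[v]_\sigma\le\frac2{\sqrt3}\,L^\beta[u]_\sigma\int_0^\infty k(\lambda)\lambda^{\beta-1}d\lambda.$$
Evaluating the integral for the two choices of $k$ proves (i) and (ii). \eop

We now apply this to delays. Define
$$\Lambda(K)=\sqrt K\quad(1\le K<2),\qquad\Lambda(K)=\min\{\sqrt K,\ \pi\ln K\}\quad(2\le K<\infty).$$

\begin{proposition}\label{prop:comp}
Let $\nu\le1$, and suppose that the number $K$ in \eqref{eq:K} is finite. There is $\sigma\in[0,1]$, depending only on $\mu$ and $\nu$, such that
\begin{equation}\label{eq:comp}
[u\circ h]_\sigma\le\Lambda(K)[u]_\sigma,\qquad\|u\circ h-u\|_2\le C[u]_\sigma
\end{equation}
for all $u\in H^1(\R,\R^n)$ and all Lipschitz $\tau\in\D(\mu,\nu)$ bounded by $\bar\tau$. The constant $C$ depends only on $\mu$, $\nu$ and $\bar\tau$.
\end{proposition}
\textbf{Proof:} It is enough to consider one component. We have $\sqrt K\le\pi\ln K$ on $[2,e^2]$, so the logarithmic bound is needed only when $K>e^2$. In that case we put $\beta=1/\ln K<1/2$, and note that
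\begin{equation}\label{eq:pi}
\frac2{\sqrt3}\,\frac{K^\beta}\beta=\frac{2e}{\sqrt3}\ln K<\pi\ln K.
\end{equation}

Suppose first that $K=1+\mu$, so that $0\le\dot h\le K$. With $\sigma=1$, we have $\int\dot u(h)^2\dot h^2\,dt\le K\|\dot u\|_2^2$ and $\|u\circ h-u\|_2\le\bar\tau\|\dot u\|_2$. This gives \eqref{eq:comp} with the factor $\sqrt K$. With $\sigma=1/2+\beta$, Lemma \ref{lem:key}(i), \eqref{eq:pi} and \eqref{eq:osc} give \eqref{eq:comp} with the factor $\pi\ln K$.

Suppose next that $K=1/(1-\nu)$. Then $h$ is a bi-Lipschitz homeomorphism of $\R$, and $h^{-1}$ is $K$-Lipschitz. With $\sigma=0$, a change of variable gives \eqref{eq:comp} with the factor $\sqrt K$. For the logarithmic factor, take $\sigma=1/2-\beta$. By Plancherel's theorem, $[u]_s^2$ is a constant multiple of $\int|\omega|^{2s}|\hat u(\omega)|^2d\omega$. Hence there is a constant $c_\sigma$ with
$$[y]_\sigma=c_\sigma\sup\Bigl\{\Bigl|\int y\dot\psi\,dt\Bigr| : \psi\in H^1(\R),\ [\psi]_{1-\sigma}\le1\Bigr\}\qquad(y\in H^1(\R)).$$
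Now $\int(u\circ h)\dot\psi\,dt=\int u\,(\psi\circ h^{-1})'\,dt$. Also $[\psi\circ h^{-1}]_{1-\sigma}\le\pi\ln K\,[\psi]_{1-\sigma}$, by Lemma \ref{lem:key}(i) and \eqref{eq:pi}. This proves the first inequality in \eqref{eq:comp}.

For the second, put $W(t)=\int_{|r|\le\bar\tau+1}|u(t+r)-u(t)|^2dr$, so that $\int W\le C[u]_\sigma^2$. Comparing both $u(h(t))$ and $u(t)$ with the values of $u$ on $[t-1,t]$ gives
$$|u(h(t))-u(t)|^2\le2W(h(t))+2W(t).$$
The integral of the right side is at most $2(K+1)\int W$. \eop

\section{Diagonal Riccati Stability with a Logarithmic Margin}

In this section, $C$ and $c$ denote positive constants which may depend on the matrices, on $\mu,\nu$ and on $\bar\tau$. They never depend on $f$, on $\phi$ or on the particular delays. We first record a standard reduction to an $L^2$ estimate.

\begin{lemma}\label{lem:L2}
Let $\nu\le1$. Suppose that for each $\bar\tau$ we have $\int_0^\infty|x|^2dt\le C\|\phi\|^2$ for all $f$, all $\phi$ and all Lipschitz $\tau\in\D(\mu,\nu)$ bounded by $\bar\tau$. Then \eqref{eq:sys} is stable on $\D(\mu,\nu)$.
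\end{lemma}
\textbf{Proof:} We may take $\bar\tau$ to be a positive integer. First let $\tau$ be Lipschitz, and let $p_k$ be the maximum of $|x|$ on $[k,k+1]$. For $k\ge0$, equation \eqref{eq:sys} bounds $|\dot x|$ on this interval by $C\max_{k-\bar\tau\le l\le k}p_l$. Thus, for $0<\varepsilon\le1$,
$$p_k\le\varepsilon^{-1/2}\|x\|_{L^2(k,k+1)}+C\varepsilon\max_{k-\bar\tau\le l\le k}p_l.$$
Square, sum over a finite range of $k$, and choose $\varepsilon$ small enough to absorb the last term. It follows that $\sum_kp_k^2\le C\|\phi\|^2$.

Let $X(t)$ be the maximum of $|x|$ on $[t-\bar\tau,t]$. We have shown that $X(t)\le CX(0)$ and $\int_0^\infty X^2\le CX(0)^2$. The class of delays is invariant under translation, so $X(t)\le CX(s)$ for $t\ge s$. Therefore $TX(T)^2\le C\int_0^TX^2\le CX(0)^2$. For a suitable fixed $T$ we obtain $X(s+T)\le X(s)/2$ for all $s\ge0$, which gives uniform exponential decay.

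For a general delay, replace $h_j$ by $h_j^\varepsilon(t)=\varepsilon^{-1}\int_{t-\varepsilon}^th_j$, and extend $\phi$ to the left by a constant. The new delays are Lipschitz, belong to $\D(\mu,\nu)$ and are bounded by $\bar\tau+1$. They converge to $\tau$ almost everywhere as $\varepsilon\to0$. By Gronwall's inequality and dominated convergence, the solutions converge locally uniformly. The exponential estimate passes to the limit. \eop

The two theorems of this section begin with the same preparation. Suppose that \eqref{eq:Ricc} holds with $\gamma\ge1$, $P\succ0$ and a diagonal $Q\succ0$. Then $A$ is Hurwitz. The substitution $x\mapsto Q^{1/2}x$ preserves the form of \eqref{eq:sys} and the conditions on $f$, and leaves a diagonal $A$ unchanged. We may therefore assume that $Q=I$. If $y=(i\omega I-A)^{-1}Bu$ is non-zero, then \eqref{eq:Ricc} gives
$$0=2\,\mathrm{Re}\,y^*P(Ay+Bu)<-|y|^2+\gamma^{-2}|u|^2.$$
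Since the transfer function tends to zero at infinity,
\begin{equation}\label{eq:kappa}
\kappa:=\sup_{\omega\in\R}\|(i\omega I-A)^{-1}B\|<1/\gamma.
\end{equation}
Let $G$ denote convolution with $e^{At}B$, $t\ge0$. It has norm $\kappa$ on $L^2$ and commutes with translations. Hence $[Gu]_\sigma\le\kappa[u]_\sigma$ for $0\le\sigma\le1$.

Let $\tau$ be Lipschitz and let $x$ solve \eqref{eq:sys}. Put $z(t)=\min\{t,1\}\,x(t)$ for $t\ge0$, and $z(t)=0$ for $t<0$. Then $\dot z=Az+Bf(z\circ h)+d$, where $d$ is supported in $[0,1+\bar\tau]$ and $|d|\le C\|\phi\|$. Thus $z=z^0+Gf(z\circ h)$, where $z^0$ vanishes for $t\le0$ and
\begin{equation}\label{eq:z0}
|z^0(t)|+|\dot z^0(t)|\le C\|\phi\|e^{-c|t|}.
\end{equation}
The Picard iterates
\begin{equation}\label{eq:Picard}
z^{k+1}=z^0+Gf(z^k\circ h)
\end{equation}
converge locally uniformly to $z$. Each iterate is Lipschitz, vanishes for $t\le0$, and decays exponentially together with its derivative. In particular it lies in $H^1$. By Fatou's lemma and Lemma \ref{lem:L2}, stability will follow from
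\begin{equation}\label{eq:goal}
\sup_k\|z^k\|_2\le C\|\phi\|.
\end{equation}

\begin{theorem}\label{thm:rate}
Let $\nu\le1$ and let the number $K$ in \eqref{eq:K} be finite. If $(A,\Lambda(K)B)$ is diagonally Riccati stable, then \eqref{eq:sys} is stable on $\D(\mu,\nu)$. The same holds if only $Q$ is required to be diagonal.
\end{theorem}
\textbf{Proof:} Take $\sigma$ from Proposition \ref{prop:comp}. By \eqref{eq:comp}, \eqref{eq:z0} and \eqref{eq:Picard},
\begin{align*}
[z^{k+1}]_\sigma&\le C\|\phi\|+\kappa\Lambda(K)[z^k]_\sigma,\\
\|z^{k+1}\|_2&\le C\|\phi\|+\kappa\|z^k\|_2+C[z^k]_\sigma.
\end{align*}
By \eqref{eq:kappa}, $\kappa\Lambda(K)<1$, so the first line gives $\sup_k[z^k]_\sigma\le C\|\phi\|$. Since $\kappa<1$, the second line then gives \eqref{eq:goal}. \eop

When $K=\infty$, neither $h_j$ nor its inverse has a useful Lipschitz bound. For diagonal $A$ we can instead construct a new clock, adapted to the delays, in which Lemma \ref{lem:key}(ii) applies with $L=2n$.

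\begin{theorem}\label{thm:dim}
Let $A$ be diagonal. If $(A,\pi(9+\ln n)B)$ is diagonally Riccati stable, then \eqref{eq:sys} is stable on $\D(\infty,1)$, the class of all bounded order-preserving delays.
\end{theorem}
\textbf{Proof:} Write $a_j=-a_{jj}>0$ and $B_0=-A^{-1}B$. By \eqref{eq:kappa}, $\|B_0\|\le\kappa$. Let $F_j$ be convolution with the probability density $a_je^{-a_jt}$, $t\ge0$, so that $G=\mathrm{diag}(F_j)B_0$. Define
$$T_ju(t)=(F_ju)(h_j(t))=\int_0^\infty a_je^{-a_js}\,u(h_j(t)-s)\,ds,$$
and let $T=\mathrm{diag}(T_j)$. With $v^k=B_0f(z^k\circ h)$ and $v^{-1}=0$, the iteration \eqref{eq:Picard} becomes
\begin{equation}\label{eq:v}
v^{k+1}=B_0f(z^0\circ h+Tv^k),\qquad z^{k+1}=z^0+\mathrm{diag}(F_j)v^k.
\end{equation}
It suffices to show that $\sup_k\|v^k\|_2\le C\|\phi\|$.

We first construct the clock. Put
$$m_0(t)=t+\sum_{j=1}^nh_j(t),\qquad S=\frac1{2n}\sum_{j=1}^nT_j,\qquad m=\sum_{l=0}^\infty S^lm_0.$$
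On functions of at most linear growth, each $T_j$ preserves continuity and monotonicity. Moreover, if $|u(t)-(n+1)t|\le b$ for all $t$, then
$$|T_ju(t)-(n+1)t|\le b+(n+1)(\bar\tau+1/a_j).$$
Hence $|2^lS^lm_0(t)-(n+1)t|\le C(l+1)$. The series for $m$ therefore converges locally uniformly to a continuous nondecreasing function, and
\begin{equation}\label{eq:m1}
|m(t)-2(n+1)t|\le C.
\end{equation}
All terms on the right of the identity $m=m_0+Sm$ are nondecreasing. So, for $t<t'$ and every $j$,
\begin{equation}\label{eq:m2}
m(t')-m(t)\ge\max\Bigl\{t'-t,\ \ h_j(t')-h_j(t),\ \ \frac{T_jm(t')-T_jm(t)}{2n}\Bigr\}.
\end{equation}
In particular, $m$ is a homeomorphism of $\R$ with a $1$-Lipschitz inverse.

Now let $\beta=1/(4+\ln2n)$ and $\sigma=1/2+\beta$, and define
$$[u]_*=[u\circ m^{-1}]_\sigma.$$
This seminorm satisfies $[B_0f(u)]_*\le\kappa[u]_*$, because $B_0$ and $f$ act pointwise in time. By \eqref{eq:m1} and \eqref{eq:m2}, every $v^k\circ m^{-1}$ belongs to $H^1$.

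Let $u$ be a scalar function with $U=u\circ m^{-1}\in H^1(\R)$. Then $(T_ju)\circ m^{-1}=\mathbb E(U\circ\varphi)$, where
$$\varphi(\xi)=m\bigl(h_j(m^{-1}(\xi))-s\bigr)$$
and $s$ is random with density $a_je^{-a_js}$. The map $\varphi$ is continuous and nondecreasing. Its mean is $(T_jm)\circ m^{-1}$, which is $2n$-Lipschitz by \eqref{eq:m2}. Since $(2n)^\beta\le e$ and $\beta\le1/4$, Lemma \ref{lem:key}(ii) gives
\begin{equation}\label{eq:T1}
[T_ju]_*\le\frac{2e}{\sqrt3}(8+\ln2n)[u]_*\le\pi(9+\ln n)[u]_*.
\end{equation}
Next, \eqref{eq:m1} shows that $0\le m(t)-m(h_j(t)-s)\le C(1+s)$. Apply \eqref{eq:osc} to $U$ with $\ell=C(1+s)$, and use the fact that $m^{-1}$ is $1$-Lipschitz to return to the variable $t$. We obtain
\begin{equation}\label{eq:T2}
\|T_ju-u\|_2\le C[u]_*\int_0^\infty a_je^{-a_js}(1+s)^\sigma ds\le C[u]_*.
\end{equation}

Finally, $h_j\circ m^{-1}$ is $1$-Lipschitz by \eqref{eq:m2}, and it differs from $\xi/(2n+2)$ by at most $C$. Together with \eqref{eq:z0}, this bounds the $H^1$ norm of $z_j^0\circ h_j\circ m^{-1}$ by $C\|\phi\|$. Hence $[z^0\circ h]_*+\|z^0\circ h\|_2\le C\|\phi\|$. From \eqref{eq:v}, \eqref{eq:T1} and \eqref{eq:T2} we now have
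\begin{align*}
[v^{k+1}]_*&\le C\|\phi\|+\kappa\pi(9+\ln n)[v^k]_*,\\
\|v^{k+1}\|_2&\le C\|\phi\|+\kappa\|v^k\|_2+C[v^k]_*.
\end{align*}
As $\kappa\pi(9+\ln n)<1$, both sequences are bounded by $C\|\phi\|$. \eop

\subsection{Applications}

For a linear system with one common delay, the substitution $x\mapsto Q^{1/2}x$ is available for every $Q\succ0$. Theorem \ref{thm:rate} then requires no diagonal structure.

\begin{corollary}\label{cor:single}
Let $1/2\le\nu<1$. Suppose that there exist $P\succ0$, $Q\succ0$ with
$$A^TP+PA+Q+\pi^2\ln^2\Bigl(\frac1{1-\nu}\Bigr)PBQ^{-1}B^TP\prec0.$$
Then $\dot x(t)=Ax(t)+Bx(t-\tau(t))$ is exponentially stable for every bounded $C^1$ delay with $\dot\tau\le\nu$.
\end{corollary}

The classical inequality has $1/(1-\nu)$ in place of the logarithmic coefficient. Theorem \ref{thm:rate} also shows that the margin $\sqrt2$ suffices whenever $|\dot\tau_j|\le1$. That elementary case amounts to differentiating the equation, a device also used in \cite{AG}.

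Theorem \ref{thm:dim} covers asynchronous sampling. Suppose that $x_j$ is sampled at times $s_{j,k}$, and that the $k$th sample is used throughout $[t_{j,k},t_{j,k+1})$, where $s_{j,k}\le t_{j,k}$ and these intervals cover the time axis. Then $h_j=s_{j,k}$ on the $k$th interval.

\begin{corollary}
Let $A$ be diagonal and let $(A,\pi(9+\ln n)B)$ be diagonally Riccati stable. The sampled system is globally exponentially stable provided that $s_{j,k}$ is nondecreasing in $k$ and $\sup_{j,k}(t_{j,k+1}-s_{j,k})<\infty$.
\end{corollary}

\emph{Remark on Hadamard products.} By \cite{AMV}, $(A,\gamma B)$ is diagonally Riccati stable exactly when $-(A\circ S_{11}+\gamma B\circ S_{12})$ is a P-matrix for every $2n\times2n$ correlation matrix with $n\times n$ blocks $S_{ab}$. In this remark, $\circ$ is the entrywise product. It is also shown there that each pair $(A\circ S_{11},\gamma B\circ S_{12})$ inherits diagonal Riccati stability. The conclusions of Theorems \ref{thm:rate} and \ref{thm:dim} therefore extend to all the pairs $(A\circ S_{11},B\circ S_{12})$ when $P$ and $Q$ are diagonal.

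\section{Classes of Matrix Pairs that Require the Margin}

Our logarithmic examples rest on one mechanism. Suppose that the response to square waves has high peaks. A delay can linger near each peak and move quickly from one peak to the next, turning the response back into a square wave. The following lemma makes this quantitative.

\begin{lemma}\label{lem:square}
Let $A$ be Hurwitz, and suppose that all columns of $B$ after the first $N$ are zero. Let $g(t)$ be the leading $N\times N$ block of $e^{At}B$. Assume that
$$|g_{ij}(t)|+|\dot g_{ij}(t)|\le c_{ij}e^{-t}\quad(t\ge0),\qquad\sum_jc_{ij}\le M\quad(1\le i\le N).$$
Let $u_j(t)=(-1)^{\lfloor t-\theta_j\rfloor}$ for some real $\theta_1,\ldots,\theta_N$, and let $y(t)=\int_0^\infty g(s)u(t-s)\,ds$. Suppose that $\max_t|y_j(t)|\ge3$ for every $j\le N$. Then there are smooth delays with
$$1\le\tau_j\le6,\qquad\frac1{48M^3}\le1-\dot\tau_j\le48M^3,$$
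for which the linear system has an unbounded solution.
\end{lemma}
\textbf{Proof:} We have $|y|_\infty\le M$, so $M\ge3$. Put $\delta=1/(12M^3)$ and $g_\delta(t)=e^{-\delta t}g(t)$. The delays with $j>N$ are irrelevant and may be set equal to $1$. We shall construct the others, together with bounded functions $z,w:\R\to\R^N$, so that
\begin{equation}\label{eq:zw}
z=g_\delta*w,\qquad w=u\ \ (t\le0),\qquad w_j(t)=e^{-\delta\tau_j(t)}z_j(h_j(t))\ \ (t>0),
\end{equation}
and $|z-y|_\infty\le1$ everywhere. Once this is done, pad $w$ with zeros and put $x(t)=\int_{-\infty}^te^{A(t-s)}Be^{\delta s}w(s)\,ds$. Then $x$ solves the linear system for $t\ge0$. It is unbounded because $x_j=e^{\delta t}z_j$ for $j\le N$.

Since $y(t+1)=-y(t)$, we can choose $t_j\in(\theta_j-4,\theta_j-2]$ with $y_j(t_j)\ge3$. Fix a smooth nondecreasing function $\chi$ on $[0,1]$ which vanishes on $[0,1-\delta]$, equals $1$ near $1$, and satisfies $\chi'\le3/(2\delta)$. Call $t$ \emph{fast} for $j$ if the fractional part of $t-\theta_j$ exceeds $1-\delta$.

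We proceed by induction on integers $T\ge0$, maintaining on $(-\infty,T]$ the bounds
\begin{equation}\label{eq:ind}
|z-y|_\infty\le1,\qquad|w|_\infty\le2M,\qquad|w_j-u_j|\le8M^2\delta\ \text{ at times not fast for }j.
\end{equation}
They hold for $T=0$, because $|(g_\delta-g)*u|_\infty\le M\delta$. They imply that $|z|_\infty\le2M$. Since $\dot z=g(0)w+\dot g_\delta*w$, they also imply that $|\dot z|_\infty\le4M^2$.

Whenever $t_j+k\le T$, we have $(-1)^kz_j(t_j+k)\ge2$. Let $r_{j,k}$ be the first point of $(t_j+k-1,t_j+k)$ at which $z_j=(-1)^k$. The bound on $\dot z$ gives
$$\delta<\frac1{2M^2}\le r_{j,k+1}-r_{j,k}\le2.$$
For $0\le s\le1$, define
$$h_j(\theta_j+k+s)=r_{j,k}+\delta s+(r_{j,k+1}-r_{j,k}-\delta)\chi(s).$$
These pieces join smoothly, with $\delta\le\dot h_j\le4/\delta$ and $1\le\tau_j\le6$. The piece beginning at $\theta_j+k$ uses $z$ only up to time $\theta_j+k-1$. So $h$ is defined up to time $T+1$, and \eqref{eq:zw} then determines $w$ and $z$ up to that time.

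It remains to verify \eqref{eq:ind} up to time $T+1$. Clearly $|w|_\infty\le2M$. At a time which is not fast for $j$, the point $h_j$ is within $\delta$ of $r_{j,k}$, so
$$|w_j-u_j|\le4M^2\delta+12M\delta\le8M^2\delta.$$
At fast times, $|w_j-u_j|\le3M$. These times have measure $\delta$ in every unit interval, and $\sum_{l\ge0}e^{-l}<2$. From $z-y=g_\delta*(w-u)+(g_\delta-g)*u$ we therefore obtain
$$|z-y|_\infty\le8M^3\delta+6M^2\delta+M\delta\le11M^3\delta<1,$$
which closes the induction. \eop

Our first class of examples has $A$ equal to a multiple of the identity.

\begin{proposition}\label{prop:Hilbert}
There is an absolute constant $K_1$ with the following property. For every $N\ge2$ there are $A,B\in\R^{N\times N}$, with $A$ diagonal, such that:
\begin{itemize}
\item[(i)] $(A,\gamma B)$ is diagonally Riccati stable for $0<\gamma<(\ln N)/(4\pi)$;
\item[(ii)] if $\nu\le1$ and $K\ge K_1N^6$, the linear system has an unbounded solution for some smooth $\tau\in\D(\mu,\nu)$.
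\end{itemize}
\end{proposition}
\textbf{Proof:} Index the coordinates by $0,\ldots,N-1$. Let $H$ have entries $1/(i-j)$ for $i\ne j$ and zero diagonal. Hilbert's inequality states that $\|H\|\le\pi$ \cite{HLP}. Put
$$a=3N,\qquad b=\frac4{\ln N},\qquad A=-aI,\qquad B=abH.$$
With $P=I$ and $Q=aI$, the left side of \eqref{eq:Ricc} is $a(\gamma^2b^2HH^T-I)$. This proves (i).

Let $R_i=\sum_{j\ne i}1/|i-j|$, so that $\ln N\le R_i\le5\ln N$. Take $\theta_j=j/N$ in Lemma \ref{lem:square}. On $[i/N,(i+1)/N)$ we have $u_j=1$ for $j\le i$ and $u_j=-1$ for $j>i$. Thus $(Hu)_i=R_i$ on this interval, while $|(Hu)_i|\le R_i$ at all times. Since $g(t)=abe^{-at}H$,
$$y_i\Bigl(\frac{i+1}N\Bigr)\ge bR_i(1-2e^{-3})\ge3.$$
The bounds on $g$ hold with $M=240N^2\ge(a+a^2)b\max_iR_i$. Lemma \ref{lem:square} gives (ii) with $K_1=48\cdot240^3$. \eop

The second class has only one delayed variable. It shows that the coefficient in Corollary \ref{cor:single} cannot be replaced by any function of $\nu$ that is $o\bigl(\ln^2\frac1{1-\nu}\bigr)$ as $\nu\to1$.

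\begin{proposition}\label{prop:single}
There is an absolute constant $K_2$ with the following property. For every $N\ge2$ there are $A,B\in\R^{4N\times4N}$, with only the first column of $B$ non-zero, such that:
\begin{itemize}
\item[(i)] $(A,\gamma B)$ is diagonally Riccati stable for $0<\gamma<(\ln N)/35$;
\item[(ii)] if $\nu\le1$ and $K\ge K_2N^6$, then $\dot x(t)=Ax(t)+Bx(t-\tau(t))$ has an unbounded solution for some smooth bounded scalar delay with $-\mu\le\dot\tau\le\nu$.
\end{itemize}
\end{proposition}
\textbf{Proof:} Put $b=140/\ln N$ and
$$g(t)=b\,te^{-2t}p(t),\qquad p(t)=\sum_{k=1}^N\sin((2k-1)\pi t)=\frac{\sin^2(N\pi t)}{\sin\pi t}.$$
The Laplace transform $\hat g$ is real rational, with $2N$ double poles of real part $-2$. Hence $g(t)=e_1^Te^{At}v$ for a real Hurwitz matrix $A$ of order $4N$ and a real vector $v$. Set $B=ve_1^T$. We have
$$|\hat g(i\omega)|\le\frac b2\sum_{l\text{ odd}}\frac1{4+(\omega-l\pi)^2}\le\frac b2\Bigl(\frac14+\frac1{2\pi}\int_\R\frac{ds}{4+s^2}\Bigr)=\frac{35}{\ln N}.$$
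When $\gamma\sup_\omega|\hat g(i\omega)|<1$, the strict bounded real lemma \cite{ZDG} provides $P\succ0$ with
$$A^TP+PA+e_1e_1^T+\gamma^2Pvv^TP\prec0.$$
Thus \eqref{eq:Ricc} holds with $Q=\mathrm{diag}(1,\varepsilon,\ldots,\varepsilon)$ for small $\varepsilon>0$, in any coordinates that retain $x_1$.

The bound on $\hat g$ is strict at each frequency, since only finitely many of the terms occur, and $\hat g$ vanishes at infinity. So we may choose $P$ for $\gamma=(\ln N)/35$, and it then serves for all smaller $\gamma$. Apply the Gram--Schmidt process to $e_1,\ldots,e_{4N}$ in the inner product defined by $P^{-1}$, without normalising. The resulting vectors define new coordinates which retain $x_1$ and make $P$ diagonal. This proves (i).

For (ii), use Lemma \ref{lem:square} with one delayed variable and $\theta_1=0$. Both $p(t)$ and $u(t)$ have the sign of $\sin\pi t$ almost everywhere, and $p(1-t)=p(t)$. Therefore
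$$|y(0)|=b\int_0^\infty te^{-2t}|p(t)|\,dt\ge be^{-2}\int_{1/2}^1p(t)\,dt=\frac b{\pi e^2}\sum_{k=1}^N\frac1{2k-1}\ge\frac{b\ln N}{2\pi e^2}>3.$$
Also $|g(t)|+|\dot g(t)|\le C_0N^2e^{-t}$ for an absolute constant $C_0$. The lemma applies with $M=C_0N^2$. \eop

We next show that any amount of backward motion in $h_j$ changes the picture. The conclusion is analogous to the theorem of Chazan and Miranker \cite{CM} on chaotic relaxation.

\begin{proposition}\label{prop:reverse}
Let $\nu>1$, and let $A$ be diagonal with negative diagonal entries. If the spectral radius of $-A^{-1}\bar B$ exceeds $1$, then the linear system has an unbounded solution for some $\tau\in\D(\infty,\nu)$.
\end{proposition}
\textbf{Proof:} Choose an irreducible diagonal block in the Frobenius normal form of $-A^{-1}\bar B$ with spectral radius $\rho>1$. Give all other variables zero initial data. Those which influence the block remain zero, so we may consider the block alone. After scaling by its Perron vector, we have $\sum_j|b_{ij}|=\rho a_i$, where $a_i=-a_{ii}$.

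Fix $\lambda\in(1,\rho)$, and choose $d>0$ with $2\rho e^{-a_id}\le\rho-\lambda$ for all $i$. Let $s^i\in\{-1,1\}^n$ be a vector of signs of the $i$th row of $B$. Suppose that $|x|_\infty\le\rho c$ at some time and that $|x\circ h|_\infty\le c$ from then on. Then $|x|_\infty\le\rho c$ continues to hold. Moreover, after $x\circ h$ has been held at $\pm cs^i$ for a time $d$, we have $\pm x_i\ge\lambda c$.

We divide time into stages. During each stage, every $h_j$ takes its values in the preceding stage. We say that a stage has
\begin{itemize}
\item \emph{type I and level $c$} if each $x_j$ takes the values $c$ and $-c$ alternately at $4n$ successive times in it;
\item \emph{type II and level $c$} if, for each $j$, it contains an interval of length at most $d$ on which $|x_j|\le c$ and at whose ends $x_j$ equals $c$ and $-c$.
\end{itemize}
In both cases we also require $|x|_\infty\le\rho c$ at the end of the stage. We choose the initial function to be a stage of type I and level $1$.

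After a stage of type I and level $c$, hold $x\circ h$ successively at $cs^1,-cs^1,\ldots,cs^n,-cs^n$, for a time $d$ each. This needs only forward jumps of the $h_j$, since every sequence of $2n$ signs is a subsequence of an alternating sequence of length $4n$. Each $x_i$ passes from a value at least $\lambda c$ to a value at most $-\lambda c$ within time $d$. The new stage therefore has type II and level $\lambda c$.

After a stage of type II and level $c$, let each $h_j$ jump forward into the interval provided for $x_j$. It can travel between the ends of this interval in time $d/(\nu-1)$, at speed at most $\nu-1$. Such motion is allowed in $\D(\infty,\nu)$ and keeps $|x\circ h|_\infty\le c$. For each $i$ in turn, use these moves to hold $x\circ h$ alternately at $cs^i$ and $-cs^i$, making $4n+1$ holds of length $d$. By the intermediate value theorem, the new stage has type I and level $\lambda c$.

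The stages have bounded length, so the delays are bounded. The level is multiplied by $\lambda$ at every stage, so the solution is unbounded. \eop

We can now collect the upper and lower bounds. Let $\Gamma_n(\mu,\nu)$ be the infimum of all $\gamma\ge1$ such that, for $A,B\in\R^{n\times n}$, diagonal Riccati stability of $(A,\gamma B)$ implies stability of \eqref{eq:sys} on $\D(\mu,\nu)$. Define $\Gamma_n^{\rm d}(\mu,\nu)$ in the same way with $A$ restricted to be diagonal.

\begin{theorem}\label{thm:main}
There is an absolute constant $c>0$ such that the following hold, with $K$ given by \eqref{eq:K}.
\begin{itemize}
\item[(i)] If $\nu\le1$ and $K<\infty$, then
$$c\,(1+\ln K)\le\sup_n\Gamma_n(\mu,\nu)\le\Lambda(K)\le\pi(1+\ln K).$$
\item[(ii)] If $\nu\le1$, then for every $n$,
$$c\,(1+\ln\min\{n,K\})\le\Gamma_n^{\rm d}(\mu,\nu)\le\pi(9+\ln\min\{n,K\}).$$
\item[(iii)] If $\nu>1$, then for every $n$,
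$$\sqrt{n/2}\le\Gamma_n^{\rm d}(\infty,\nu)\le\sqrt n.$$
\end{itemize}
The same bounds hold if only linear systems are considered.
\end{theorem}
\textbf{Proof:} The upper bounds in (i) and (ii) follow from Theorems \ref{thm:rate} and \ref{thm:dim}. For the lower bounds, let $N$ be the integer part of $\min\{n,(K/K_1)^{1/6}\}$. If $N\ge2$, add decoupled stable variables to the example in Proposition \ref{prop:Hilbert}. This gives $\Gamma_n^{\rm d}\ge(\ln N)/(4\pi)$. Together with $\Gamma_n^{\rm d}\ge1$, it proves the lower bound in (ii). Taking $n\ge K$ proves the lower bound in (i).

For (iii), suppose that $A$ is diagonal and $(A,\sqrt nB)$ is diagonally Riccati stable. After the diagonal scaling leading to \eqref{eq:kappa}, we have $\|A^{-1}B\|<1/\sqrt n$. The Frobenius norm of $A^{-1}\bar B$ is then less than $1$, and so is its spectral radius. Thus $A+\bar B$ is Hurwitz, and Theorem \ref{thm:old}(ii) applies.

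Conversely, let $N$ be a power of $2$ with $n/2<N\le n$. Let $W$ be the Sylvester matrix of order $N$, which has entries $\pm1$ and satisfies $WW^T=NI$. For $\rho>1$, take $A=-I$ and $B=\rho W/N$. Then \eqref{eq:Ricc} holds with $P=Q=I$ for $\gamma<\sqrt N/\rho$, while Proposition \ref{prop:reverse} gives an unbounded solution. Letting $\rho\to1$ yields the lower bound in (iii). All of the examples used are linear. \eop

\section{Conclusions}

For bounded order-preserving delays, one for each state variable, the margin needed in the diagonal Riccati test grows only logarithmically with the rate parameter $K$. When $A$ is diagonal, it also grows at most logarithmically with the dimension. Both orders are attained. The dimension bound fails as soon as the delays may increase faster than time itself and decrease without restriction.

We have not found the best constant in front of the logarithm. Nor have we determined how the margin on $\D(\infty,1)$ grows with $n$ when $A$ is not diagonal. The proof of Theorem \ref{thm:dim} does not cover that case, since it uses the fact that each undelayed equation averages its input against a probability density.

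\end{document}
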